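# Orthogonal Series Discriminators That Are Consistent Uniformly in the Design Are Asymptotically Histograms

Claude

*Autonomous unpublished manuscript*

**Abstract.** An orthogonal series classifier decides by the sign of a truncated empirical expansion of the discriminant function. We consider an arbitrary basis that is orthonormal with respect to a probability measure, with non-random truncation and thresholds under which the estimation error vanishes. We prove that the classifier is consistent uniformly over $L_2$-bounded sets of design densities if and only if its projections approach histogram projections in the $L_\infty\to L_2$ norm. The main step is a dimension-free stability theorem for Bahadur's characterization of conditional expectations. For localized bases the same condition is necessary for universal consistency. We also treat continuous signed kernels with shrinking support and growing effective sample size. Such a rule is universally consistent exactly when its negative weights are negligible for every design and the rule with absolute weights is universally consistent.

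KEY WORDS: Discrimination, Orthogonal series, Wavelets, Universal consistency, Conditional expectation.

## 1 Introduction

The Bayes rule for two classes is the sign of the weighted difference of the class densities. The coefficients of this discriminant function in any orthonormal basis are expectations, so sample means estimate them. The resulting classifiers were studied by Van Ryzin (1966), Greblicki (1981) and Greblicki and Pawlak (1982); see Chapter 17 of Devroye, Györfi and Lugosi (1996). Chang, Kim and Vidakovic (2003) introduced raw and thresholded wavelet versions. Citing Kohler's (2003) objection to standard wavelets in regression, they suspected that very non-uniform designs would harm their discriminators as well.

These consistency theorems treat one design density at a time. Histogram and nonnegative kernel rules are consistent for every design (Stone, 1977; Devroye and Wagner, 1980), and on a cube their excess risk can be bounded in terms of the regression function alone. Series estimators have been given good rates by assuming a smooth design density (Audibert and Tsybakov, 2007, Remark 3.1), or by fitting the basis to the observed design (Kohler, 2003; Monnier, 2012). This leaves open whether a well-chosen fixed basis could remove the dependence on the design.

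We show that, for non-random tuning and under a variance condition, it can do so only by imitating a histogram. The proof rests on a result about projections. Bahadur (1955) showed that a positive orthogonal projection which preserves constants is a conditional expectation; see also Moy (1954) and Douglas (1965). We prove that a finite-rank orthogonal projection with approximately these properties is close to a conditional expectation, with a bound independent of the rank.

Kitaev (2024) has dimension-free results for almost idempotent positive maps in the completely bounded operator norm. Our hypothesis controls only mean squares, so it says little about any individual small cell. The greedy step of our construction follows the idea of Kun's (2016) decomposition of graphs into expanders. No graph is available here, and two randomization lemmas take its place.

Section 2 fixes notation, Section 3 states the results, and Section 4 applies them to familiar bases and kernels. The proofs are in the Appendices.

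## 2 The Classification Problem

Let $(X,Y)\in\mathbb R^d\times\{0,1\}$. The *design* $\mu$ is the law of $X$. Put $\eta(x)=P(Y=1\mid X=x)$ and $m=2\eta-1$. The Bayes rule $g^*=\mathbf 1(m>0)$ has error $L^*$. A rule $g_n$ built from $n$ independent copies $(X_i,Y_i)$ has conditional error $L_n$, and
$$EL_n-L^*=E\int |m|\,\mathbf 1(g_n\ne g^*)\,d\mu. \tag{1}$$
The rule is *universally consistent* if (1) tends to zero for every $(\mu,\eta)$.

Fix a Borel probability measure $\lambda$ on $\mathbb R^d$, for instance Lebesgue measure on the unit cube. The norm of the real space $L_2(\lambda)$ is $\|\cdot\|$, and $h^\pm$ are the positive and negative parts of $h$. If $\mu$ has density $f$ with respect to $\lambda$, the discriminant function is $\alpha=mf$. We call a rule *design-uniformly consistent at $\eta$* if
$$\sup_{\|f\|\le B}\,(EL_n-L^*)\to0\qquad\text{for every }B<\infty .$$
Any vanishing risk bound that depends on the design only through $\|f\|$, or not at all, implies this property.

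A *histogram projection* $H$ replaces a function by its $\lambda$-averages over the cells of a finite measurable partition. For an orthogonal projection $P$ put
$$\Delta(P)=\inf_H\|P-H\|_{\infty,2},\qquad \|T\|_{\infty,2}=\sup_{|h|\le1}\|Th\|.$$
If $T$ is self-adjoint, duality gives $\|Th\|_1\le\|T\|_{\infty,2}\|h\|$.

## 3 Series Based Classifiers

Let $\psi_1,\psi_2,\dots$ be everywhere defined Borel functions forming an orthonormal basis of $L_2(\lambda)$. Let $P_n$ be the projection onto the first $k_n$ of them. With $\hat c_j=n^{-1}\sum_i(2Y_i-1)\psi_j(X_i)$, the *series rule* is
$$g_n=\mathbf 1(\tilde\alpha_n>0),\qquad \tilde\alpha_n=\sum_{j\le k_n}\operatorname{sign}(\hat c_j)\,(|\hat c_j|-t_{nj})^+\,\psi_j .$$
Zero thresholds give the raw rule. We assume that $k_n$ and $t_{nj}\ge0$ are non-random and that
$$k_n\to\infty,\qquad \frac1n\Big\|\sum_{j\le k_n}\psi_j^2\Big\|\to0,\qquad \sum_{j\le k_n}t_{nj}^2\to0. \tag{2}$$
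For uniformly bounded bases and the usual wavelet bases, the middle condition is $k_n/n\to0$. Since $\operatorname{Var}\hat c_j\le n^{-1}\int\psi_j^2f\,d\lambda$,
$$E\|\tilde\alpha_n-P_n\alpha\|^2\le\frac{2\|f\|}{n}\Big\|\sum_{j\le k_n}\psi_j^2\Big\|+2\sum_{j\le k_n}t_{nj}^2 . \tag{3}$$

**Theorem 1.** *Under (2), the following are equivalent.*

*(i) The series rule is design-uniformly consistent at every $\eta$.*

*(ii) It is design-uniformly consistent at one constant $\eta\in(1/2,1]$.*

*(iii) $\Delta(P_n)\to0$.*

**Remark.** Every basis satisfies $P_nh\to h$ for fixed $h$. Condition (iii) is much stronger, because $h$ may oscillate at the resolution of $P_n$. It does not force exact equality with a histogram. For example, it holds for the image of the Haar basis under any orthogonal operator $U$ with $U-I$ compact.

The structural part of Theorem 1 is the next result. Define
$$\varepsilon(P)=\|P1-1\|+\sup_{0\le h\le1}\|(Ph)^-\| .$$

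**Theorem 2.** *There is an absolute constant $C$ such that every finite-rank orthogonal projection on the $L_2$ space of any probability measure satisfies*
$$\tfrac12\,\varepsilon(P)\le\Delta(P)\le C\,\varepsilon(P)^{1/720}.$$

We have not tried to optimize the exponent.

The unfavorable design in Theorem 1 may change with $n$. A mild localization property yields a single one. Call $(P_n)$ *localized* if, for any two disjoint compact sets $D,D'$,
$$\sup\big\{|\langle P_nh,h'\rangle|:\ |h|\le\mathbf 1_D,\ |h'|\le\mathbf 1_{D'}\big\}\to0 .$$
This holds whenever the kernels of $P_n$ tend to zero in $L_1(D\times D')$, as they do for compactly supported wavelets.

**Theorem 3.** *Assume (2), and let $(P_n)$ be localized. If $\Delta(P_n)\not\to0$, then for each constant $\eta\in(1/2,1]$ there is a design with $\limsup EL_n>L^*$. Thus a universally consistent localized series rule has $\Delta(P_n)\to0$.*

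Finally we drop orthogonality. Consider the *linear rule*
$$\mathbf 1\Big(\sum_i(2Y_i-1)K_n(x,X_i)>0\Big),$$
and write $K\nu(x)=\int K(x,y)\,d\nu(y)$. Stone's (1977) theorem characterizes consistent probability weights. The following result reduces signed local kernels to that case.

**Theorem 4.** *Let $K_n$ be continuous, with $|K_n|\le1$ and $K_n(x,y)=0$ for $|x-y|\ge r_n$, where $r_n\to0$. Suppose that $n|K_n|\mu\to\infty$ in $\mu$-measure for every design $\mu$. Then the linear rule is universally consistent if and only if both of the following hold:*

*(a) $K_n^-\mu\,/\,|K_n|\mu\to0$ in $\mu$-measure, for every design $\mu$;*

*(b) the linear rule with kernel $|K_n|$ is universally consistent.*

These theorems do not cover data-driven choices of $k_n$ or $K_n$. We do not know whether localization can be removed from Theorem 3.

## 4 Examples

In the first two subsections $\lambda$ is Lebesgue measure on $[0,1]$, and (2) is assumed.

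### 4.1 Wavelets

Haar projections are histogram projections. Now take the periodized basis generated by a continuous, compactly supported orthonormal scaling function $\phi$, with $k_n=2^J$.

The kernel $\sum_k\phi(x-k)\phi(y-k)$ is negative at some point $(x_0,y_0)$. Otherwise Bahadur's theorem would make the multiresolution spaces consist of continuous functions with finitely many values, that is, of constants. Let $h$ be the indicator of a short interval around $y_0$, repeated with a large period $2^l$. The norm of the negative part of $P_n[h(2^J\cdot)]$ is then a positive constant for all $J\ge l$.

Hence neither the raw nor the thresholded wavelet rule is design-uniformly consistent at a constant $\eta>1/2$, and neither is universally consistent.

### 4.2 Walsh and Fourier Series

For the Walsh–Paley functions $w_0,\dots,w_{k-1}$, the projection $P$ is a histogram projection when $k$ is a power of two. Otherwise there are $a,b<k$ such that $w_aw_b$ is not among these functions. For $h=(1+w_a)(1+w_b)/4$ we get $Ph=(1+w_a+w_b)/4$, so $\varepsilon(P)\ge1/8$. The Walsh rule therefore satisfies (i) exactly when $k_n$ is eventually a power of two.

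For trigonometric polynomials of degree $N$, take $M=\lceil2N/3\rceil$ and
$$f(x)=1+\tfrac65\cos2\pi Mx+\tfrac12\cos4\pi Mx .$$
This density lies between $0.14$ and $2.7$. Its projection $1+\frac65\cos2\pi Mx$ is negative on a set of fixed positive measure. Uniformity thus fails even among densities bounded away from zero and infinity.

### 4.3 Kernel Rules

Let $K$ be continuous and compactly supported, with $K(0)\ne0$. If $h_n\to0$ and $nh_n^d\to\infty$, Theorem 4 applies to a multiple of $K((x-y)/h_n)$. Condition (a) at the uniform design on a cube forces $K\ge0$. The nonnegativity assumed in the classical consistency theorems is therefore necessary. Theorem 4 also allows the shape of the kernel to vary with $n$ and with location.

## 5 Appendices

### 5.1 A. Almost Positive Projections

We prove Theorem 2. Its first inequality holds because $H1=1$ and $H$ is positive. For the second we may assume $\varepsilon(P)\le1$, and we fix any $\varepsilon\in(0,1]$ with $\varepsilon\ge\varepsilon(P)$. The letter $C$ denotes absolute constants.

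Put $N(f)=\|f-Pf\|$. This is a seminorm, with $N(f)\le\|f\|$ and $N(1)\le\varepsilon$. Write $[f]_a^b$ for $f$ clipped to $[a,b]$.

If $-M\le a\le h\le b\le M$, then applying the definition of $\varepsilon(P)$ to $h-a$ and $b-h$ gives
$$\|\operatorname{dist}(Ph,[a,b])\|\le4M\varepsilon. \tag{4}$$

**Lemma 1.** *Let $M,W\ge1$. If $\|f\|\le M$ and $-M\le a\le b\le M$, then*
$$N([f]_a^b)\le N(f)+4M\sqrt\varepsilon. \tag{5}$$
*If $\varphi\in C^2(\mathbb R)$, $|\varphi|\le1$ and $|\varphi'|,|\varphi''|\le W$, then every $f\in L_2$ satisfies*
$$N(\varphi(f))\le2\|f\|/M+3MW\,N(f)+16M^2W\sqrt\varepsilon. \tag{6}$$

*Proof.* With $h=[f]_a^b$,
$$N(f)^2=N(h)^2+N(f-h)^2+2\langle f-h,\,h-Ph\rangle .$$
We have $h=b$ where $f>h$, and $h=a$ where $f<h$. By (4), the inner product is at least $-4M\varepsilon\|f-h\|\ge-8M^2\varepsilon$. This gives (5).

Inequality (6) is trivial if $\|f\|>M$. Otherwise let $h=[f]_{-M}^M$. Then $\|\varphi(f)-\varphi(h)\|\le2\|f\|/M$, and
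$$\varphi(h)=\varphi(-M)+\varphi'(-M)(h+M)^++\int_{-M}^M\varphi''(t)(h-t)^+\,dt .$$
Since $(h-t)^+=[f]_t^M-t$, inequality (5) gives $N((h-t)^+)\le N(f)+5M\sqrt\varepsilon$. Adding the contributions proves (6). □

Put $w=\varepsilon^{1/30}$. Let $\varphi_t$ be a smooth nondecreasing function, equal to $0$ on $(-\infty,t]$ and to $1$ on $[t+w,\infty)$, with first two derivatives bounded by $W=Cw^{-2}$. Taking $M=\varepsilon^{-1/6}$ in (6) gives
$$N(\varphi_t(f))\le18W\varepsilon^{1/6}\qquad\text{if }Pf=f,\ \|f\|\le1. \tag{7}$$

For a set $B$ define
$$r(B)=\inf_{1/3\le t\le2/3}N\big(\mathbf 1(P\mathbf 1_B>t)\big)^2 .$$
The next lemma bounds the total of these rounding errors over any number of disjoint sets.

**Lemma 2.** *If $B_1,\dots,B_l$ are disjoint, then $\sum_ir(B_i)\le C\varepsilon^{1/30}$.*

*Proof.* Let $f_i=P\mathbf 1_{B_i}$, fix $t\in[1/3,2/3]$, and write $\varphi=\varphi_t$. Let $\xi_i$ be independent Bernoulli variables with mean $p=\varepsilon^{1/6}/2$. Define the functions
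$$G=\sum_i\xi_if_i,\qquad G_i=G-\xi_if_i,\qquad u_i=E[\varphi(G_i+f_i)-\varphi(G_i)].$$
Then $E[(\xi_i-p)\varphi(G)]=p(1-p)u_i$. Since $PG=G$ and $\|G\|\le1$, Bessel's inequality and (7) give
$$p(1-p)\sum_iN(u_i)^2\le E\,N(\varphi(G))^2\le CW^2\varepsilon^{1/3}. \tag{8}$$

Because $\varphi(0)=0$, we have $|\varphi(a+b)-\varphi(a)-\varphi(b)|\le W|b|\min(|a|,2)$. Also $G=G_i$ on the event $\xi_i=0$, which is independent of $G_i$ and has probability at least $1/2$. Therefore
$$|u_i-\varphi(f_i)|\le2W|f_i|\,q,\qquad q=E\min(|G|,2).$$
Here $0\le q\le2$ and $\|q\|^2\le E\|G\|^2\le p$. With independent random signs $\zeta_i$, inequality (4) gives
$$\sum_i\|qf_i\|^2=E\Big\|q\,P\sum_i\zeta_i\mathbf 1_{B_i}\Big\|^2\le(\sqrt p+8\varepsilon)^2 .$$
Together with (8), this shows that
$$\sum_iN(\varphi_t(f_i))^2\le CW^2\varepsilon^{1/6}\le C\varepsilon^{1/30}.$$

Finally, $\|\varphi_t(f_i)-\mathbf 1(f_i>t)\|^2\le\lambda(t<f_i<t+w)$. The sum of these measures, averaged over $t\in[1/3,2/3]$, is at most $3w\sum_i\lambda(f_i>1/3)\le27w$. Choose $t$ for which the sum is no larger than its average. □

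**Lemma 3.** *Let $U_1,\dots,U_l$ satisfy $\sum_j\lambda(U_j)\le4$ and $\sum_jN(\mathbf 1_{U_j})^2\le\beta$, where $\beta\ge\varepsilon$. Then the cells $A$ of the partition they generate satisfy $\sum_AN(\mathbf 1_A)^2\le C\beta^{1/3}$.*

*Proof.* We may assume $\beta\le1$. Let $G=\sum_j\theta_j\mathbf 1_{U_j}$, with $\theta_j$ independent and uniform on $[-\pi,\pi]$. Then $E\|G\|^2\le C$ and $EN(G)^2\le C\beta$.

The values of $e^{iG}$ on different cells are distinct characters of $(\theta_j)$, so they are orthonormal random variables. By (6),
$$\sum_AN(\mathbf 1_A)^2=E\big[N(\cos G)^2+N(\sin G)^2\big]\le C(M^{-2}+M^2\beta+M^4\varepsilon).$$
Take $M=\beta^{-1/6}$. □

**Proof of Theorem 2.** Put $\gamma=\varepsilon^{1/60}$. Call a set $B$ *stable* if $\lambda(B)>0$ and $N(\mathbf 1_B)^2\le\lambda(B)/100$. If $B$ is stable and $t\in[1/3,2/3]$, Chebyshev's inequality gives
$$\lambda\big(B\,\triangle\,\{P\mathbf 1_B>t\}\big)\le0.09\,\lambda(B). \tag{9}$$
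Let $\kappa\in L_1$ be the sum of squares of an orthonormal basis of the range of $P$. A stable set satisfies
$$0.99\,\lambda(B)\le\|P\mathbf 1_B\|^2\le\lambda(B)\int_B\kappa\,d\lambda .$$
Hence the measures of stable sets are bounded away from zero.

*The partition.* Let $R_1$ be the whole space. If $R_i$ contains a stable set, choose a stable $B_i\subset R_i$ whose measure is at most $3/2$ times the infimum over all stable subsets of $R_i$. There are two cases.

- If $r(B_i)<\gamma\lambda(B_i)$, choose $U_i=\{P\mathbf 1_{B_i}>t_i\}$ with $t_i\in[1/3,2/3]$ and $N(\mathbf 1_{U_i})^2\le\gamma\lambda(B_i)$. Set $R_{i+1}=R_i\setminus U_i$.
- Otherwise discard $B_i$, and set $R_{i+1}=R_i\setminus B_i$.

By (9), each step removes measure at least $0.9\lambda(B_i)$. The process therefore stops, with $\sum\lambda(B_i)\le10/9$ and $\sum\lambda(U_i)\le2$.

The discarded sets are disjoint. By Lemma 2 their union $T$ has $\lambda(T)\le C\varepsilon^{1/30}/\gamma=C\gamma$. Let $\mathcal A$ be the partition generated by $T$ and the $U_i$, and let $H$ be its histogram projection. Lemma 3 gives
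$$\sum_{A\in\mathcal A}N(\mathbf 1_A)^2\le C\gamma^{1/3}. \tag{10}$$

*Cells cannot be split cheaply.* Let $A\in\mathcal A$ be disjoint from $T$, and let $B\subset A$ have $\lambda(B)\le\lambda(A)/2$. We claim that $B$ is not stable.

If $A$ lies in no $U_i$, it lies in the final remainder, which has no stable subset. Otherwise let $i$ be the first index with $A\subset U_i$. Then $A\subset R_i$, and (9) gives $\lambda(B)\le0.55\lambda(B_i)<\frac23\lambda(B_i)$. The choice of $B_i$ proves the claim.

Thus $\lambda(B)\le100N(\mathbf 1_B)^2$. For an arbitrary set $U$, apply Lemma 3 with $U$ added to the generators. We obtain
$$\|\mathbf 1_U-H\mathbf 1_U\|^2\le\sum_{A\in\mathcal A}\min\{\lambda(A\cap U),\lambda(A\setminus U)\}\le C\big(\gamma+N(\mathbf 1_U)^2\big)^{1/3}. \tag{11}$$

*Comparison of $P$ and $H$.* Let $0\le h\le1$ and $f=Ph$. By (7),
$$\int_0^1N(\mathbf 1(f>t))^2\,dt\le CW^2\varepsilon^{1/3}+2w\le C\gamma .$$
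Since $[f]_0^1=\int_0^1\mathbf 1(f>t)\,dt$, inequalities (4) and (11) and Jensen's inequality give
$$\|(I-H)Ph\|\le C\gamma^{1/6}. \tag{12}$$

Next let $U$ be a union of cells. By (10) there are signs $\zeta_A$ for which $G=\sum_{A\subset U}\zeta_A\mathbf 1_A$ has $N(G)\le C\gamma^{1/6}$. Since $\mathbf 1_U=[G]_0^1-[G]_{-1}^0$, inequality (5) gives $N(\mathbf 1_U)\le C\gamma^{1/6}$. Integrating over the level sets of $Hh$ yields
$$\|(I-P)Hh\|\le C\gamma^{1/6}. \tag{13}$$

Both operators are orthogonal projections, so (12) and (13) give
$$\|Ph-Hh\|^2=\langle(I-H)Ph,h\rangle+\langle(I-P)Hh,h\rangle\le C\gamma^{1/6}.$$
Splitting a general $|h|\le1$ into its positive and negative parts, we get $\Delta(P)\le C\gamma^{1/12}=C\varepsilon^{1/720}$. □

### 5.2 B. Proofs for Series Rules

**Lemma 4.** *Suppose $\Delta(P_n)\not\to0$. Then there are $\tau\in(0,1/16]$ and, along a subsequence, functions $b_n\ge0$ with $\|b_n\|\le1$ such that*
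$$F_n=\{P_nb_n<-4\tau\}\quad\text{satisfies}\quad\lambda(F_n)\ge16\tau^2 .$$
*They can be chosen so that either they are uniformly bounded or $\|b_n\|_1\to0$. For $f_n=b_n+\tau\mathbf 1_{F_n}$ there are sets $G_n$ with*
$$\|f_n\|\le2,\qquad\lambda(G_n)\ge\tau^2,\qquad f_n\ge\tau\ \text{ and }\ P_nf_n\le-\tau\ \text{ on }G_n. \tag{14}$$

*Proof.* Since $P_n1\to1$, Theorem 2 provides $\tau>0$ and functions $0\le h_n\le1$ with $\|(P_nh_n)^-\|\ge16\tau$ along a subsequence. Let $a_n=(P_nh_n)^-/\|(P_nh_n)^-\|$. Then
$$\|(P_na_n)^-\|_1\ge-\langle P_na_n,h_n\rangle\ge16\tau .$$
For each $M$, one of $a_n\mathbf 1(a_n\le M)$ and $a_n\mathbf 1(a_n>M)$ is a function $b_n$ with $\|(P_nb_n)^-\|_1\ge8\tau$. If the first choice works infinitely often for some $M$, use it. Otherwise use the second, with $M=M_n\to\infty$ slowly. In that case $\|b_n\|_1\le1/M_n$.

The Cauchy–Schwarz inequality gives $8\tau\le4\tau+\lambda(F_n)^{1/2}$. Take $G_n=F_n\cap\{P_n\mathbf 1_{F_n}\le2\}$. By Chebyshev's inequality, $\lambda(G_n)\ge\frac34\lambda(F_n)$, and (14) follows. □

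**Proof of Theorem 1.** Clearly (i) implies (ii).

Suppose (iii) fails, and let $m\equiv\theta>0$. Use the design density $f_n/\|f_n\|_1$ from Lemma 4. Its $L_2$ norm is at most $2\tau^{-3}$. On $G_n$ it is at least $\tau/2$, while $P_n\alpha\le-\theta\tau/2$. By (3), the expected $\lambda$-measure of $G_n\cap\{\tilde\alpha_n\ge0\}$ tends to zero. Hence (1) is at least $\theta\tau^3/2-o(1)$ along the subsequence, and (ii) fails.

Now assume (iii), and choose $H_n$ with $d_n=\|P_n-H_n\|_{\infty,2}\to0$. For any $m$,
$$\|H_nm-m\|\le d_n+\|P_nm-m\|\to0 .$$
Since $H_n(mf)=(H_nm)(H_nf)+H_n((m-H_nm)f)$, for $\|f\|\le B$ we have
$$\|P_n\alpha-mH_nf\|_1\le Bd_n+2B\|H_nm-m\| .$$
With (3), this shows that
$$\delta_n=\sup_{\|f\|\le B}E\|\tilde\alpha_n-mH_nf\|_1\to0 .$$

Where $g_n\ne g^*$, we have $|m|H_nf\le|\tilde\alpha_n-mH_nf|$. For $a>0$, the sets $\{H_nf\le a\}$ and $\{f>1/a\}$ have $\mu$-measure at most $a$ and $B^2a$, respectively. Outside them, $f\le a^{-2}H_nf$. Thus (1) is at most $(1+B^2)a+\delta_n/a^2$. Letting $n\to\infty$ and then $a\to0$ proves (i). □

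**Proof of Theorem 3.** Let $m\equiv\theta>0$, and let $e_n(\mu)=P(\tilde\alpha_n(X)<0)$ under the design $\mu$. Since $EL_n-L^*\ge\theta e_n(\mu)$, it suffices to find $\mu$ with $\limsup e_n(\mu)>0$. We work along the subsequence of Lemma 4.

*Case 1: $\|b_n\|_1\to0$.* Choose $n_1<n_2<\cdots$ inductively. Put $s_j=\tau+\sum_{i\le j}b_{n_i}$, and let $\mu_j$ have density proportional to $s_j$. We can arrange that
$$\sum_j\|b_{n_j}\|_1\le\tau^3,\qquad n_j\sum_{i>j}\|b_{n_i}\|_1\to0,\qquad\|P_{n_j}s_{j-1}-s_{j-1}\|\to0 .$$
Since $\|s_j\|\le j+1$, we can also make the bound (3), for $\mu_j$ at sample size $n_j$, tend to zero.

Markov's inequality gives $\lambda(s_{j-1}>2\tau)\le\tau^2$. Hence $P_{n_j}s_j\le-\tau$ on a subset of $F_{n_j}$ of measure at least $15\tau^2-o(1)$. The density of $\mu_j$ is at least $1/2$, so $\liminf e_{n_j}(\mu_j)\ge7\tau^2$.

The design $\mu$ proportional to $\lim s_j$ is within $o(1/n_j)$ of $\mu_j$ in total variation. The same lower bound therefore holds for $e_{n_j}(\mu)$.

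*Case 2: the $b_n$ are uniformly bounded.* Inner regularity of $\lambda$ and the $L_2$ bound on $P_n$ extend the localization property to disjoint Borel sets. Hence, for each Borel set $B$,
$$\|P_n(\mathbf 1_Bf_n)-\mathbf 1_BP_nf_n\|_1\to0. \tag{15}$$

Pass to a subsequence along which $f_n\to u$ and $\mathbf 1_{G_n}\to v$ weakly in $L_2$. By (14), we have $u\ge\tau v$, $\int u\,d\lambda\le2$ and $\int v\,d\lambda\ge\tau^2$. The set $\{v>\tau^2u/4\}$ therefore has positive measure, and $u>0$ almost everywhere on it. By Lusin's theorem it contains a compact set $S$ of positive measure on which every $\psi_j$ is continuous. We may take $S$ equal to the support of $\lambda|_S$.

Give the probability measures on $S$ the weak topology. The function $\tilde\alpha_n(x)$ is continuous in $(x,X_1,\dots,X_n)\in S^{n+1}$, and the labels are independent of the $X_i$. Hence $e_n$ is lower semicontinuous, and the sets
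$$O_l=\{\mu:\ e_n(\mu)>\tau^3/5\text{ for some }n\ge l\}$$
are open.

To see that they are dense, take a finitely supported measure $\sum_ap_a\delta_{z_a}$ on $S$, with all $p_a>0$. Let $S_a$ be arbitrarily small disjoint relative neighborhoods of the $z_a$. Let $\mu_n$ have density $\omega_nf_n$, where
$$\omega_n=\sum_a\frac{p_a\mathbf 1_{S_a}}{\int_{S_a}f_n\,d\lambda}.$$
Then $\mu_n(S_a)=p_a$, and the coefficients of $\omega_n$ have finite positive limits. By (3) and (15), $E\|\tilde\alpha_n-\theta\omega_nP_nf_n\|_1\to0$ under $\mu_n$. By (14),
$$\liminf e_n(\mu_n)\ge\tau\sum_ap_a\frac{\int_{S_a}v\,d\lambda}{\int_{S_a}u\,d\lambda}\ge\frac{\tau^3}4 .$$
Each $O_l$ is thus dense, and Baire's theorem gives a design in all of them. □

### 5.3 C. Proof for Signed Kernels

Write $A_n=|K_n|$. Given $X$, the variance of $n^{-1}\sum_i(2Y_i-1)K_n(X,X_i)$ is at most $A_n\mu(X)/n$. Hence
$$\frac1n\sum_i(2Y_i-1)K_n(X,X_i)=K_n(m\mu)(X)+o_P\big(A_n\mu(X)\big). \tag{16}$$
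The same holds with $A_n$ in place of $K_n$.

Suppose (a) holds. After division by $A_n\mu(X)$, the statistics of both rules equal $T_nm(X)+o_P(1)$, where $T_nm=A_n(m\mu)/A_n\mu$. If $T_nm\to m$ in $\mu$-measure for all $(\mu,m)$, both rules are universally consistent.

Conversely, let one of them be universally consistent, and apply it to $(m-c)/2$ with $c\in[-1,1]$. This gives $T_nm\ge c-o_P(1)$ on $\{m>c\}$ and $T_nm\le c+o_P(1)$ on $\{m<c\}$. Thus $T_nm\to m$ in measure.

It remains to derive (a) from universal consistency, which we now assume.

Let $B$ be compact. A *$(B,c,\rho)$-trap at $n$* consists of a probability measure $u$ on $B$ and measures $\nu_0,\nu_1$ of total mass at most $\rho$, such that
$$u\Big\{K_n(u+\nu_1-\nu_0)<-\tfrac14A_n(u+\nu_1+\nu_0)\Big\}>c. \tag{17}$$
We may restrict $\nu_0,\nu_1$ to the $r_n$-neighborhood of $B$. For measures on a fixed compact set, (17) is a weakly open condition, so a trap can be taken finitely supported. A *portion* of a compact set is the closure of a nonempty relatively open subset.

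**Lemma 5.** *Let $S$ be a single point or a nonempty compact set without isolated points, and let $0<c<1$. Along any subsequence, there are a portion $B$ of $S$ and $\rho\in(0,1]$ such that no $(B,c,\rho)$-trap exists for infinitely many $n$.*

*Proof.* Otherwise traps exist for every portion and every $\rho$, for all large $n$ in the subsequence. First let $S$ have no isolated points. We construct finitely supported measures $u_j,\nu_{0j},\nu_{1j}$, starting from a point mass $u_0$ in $S$.

Given $u_{j-1}=\sum_ap_a\delta_{z_a}$, choose disjoint portions $B_a$ within distance $\rho_j$ of $z_a$ that avoid the supports of all earlier $\nu$'s. Choose $n_j>n_{j-1}$ so large that each $B_a$ has a $(B_a,c,\rho_j)$-trap, and that $2r_{n_j}$ is smaller than the distances from each $B_a$ to the other portions and to those supports. Let $(u_j,\nu_{0j},\nu_{1j})$ be the mixture of these traps with weights $p_a$.

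The traps do not interact. Thus (17) holds at $n_j$ for $u_j$, $\sum_{i\le j}\nu_{0i}$ and $\sum_{i\le j}\nu_{1i}$. Let the $\rho_j$ decrease fast enough, with $\sum\rho_j\le c/10$. Then these measures converge weakly to limits $u,\nu_0,\nu_1$, and by openness the limits satisfy (17) at every $n_j$.

If $S=\{z\}$, use the same construction with $u_j=\delta_z$. Earlier atoms other than $z$ are eventually out of range. Those at $z$ have mass at most $1/10$, so (17) holds with $1/8$ in place of $1/4$.

Give class 1 the measure $u+\nu_1$ and class 0 the measure $\nu_0$, and normalize. Then $L^*\le c/10$, whereas (16) gives $\liminf EL_{n_j}\ge c/2$. This contradicts universal consistency. □

We use the following case of Glicksberg's (1952) fixed point theorem. *If $B$ is compact and $b$ and $k$ are continuous on $B$ and $B\times B$, then some probability measure $w$ on $B$ is concentrated on the minimizers of $b+kw$.*

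**Proof of Theorem 4.** Suppose (a) fails for $\mu$. Then for some $\delta>0$, the sets $E_n=\{K_n^-\mu>\delta A_n\mu\}$ have $\mu(E_n)\ge4\delta$ along a subsequence. We may assume that $\mathbf 1_{E_n}\to v$ weakly in $L_2(\mu)$.

The set $\{v>3\delta\}$ has positive measure. Choose in it a compact set $S$, equal to the support of $\mu|_S$, that is either one atom or has no isolated points.

Apply Lemma 5 to $S$ with $c=\delta$, obtaining $B_1$ and $\rho$. Apply it again to $B_1$ with $c=\beta:=\delta\rho/100$, obtaining $B\subset B_1$. Along a further subsequence there is then no $(B,\delta,\rho)$-trap and no $(B,\beta,0)$-trap.

We have $\mu(B)>0$. For $u=\mu|_B/\mu(B)$ and large $n$,
$$u(E_n)>3\delta. \tag{18}$$
Drop the index $n$, and put $K'=K+A/4=\frac54K^+-\frac34K^-$. All pointwise inequalities below are on $B$.

*Step 1: negative weights are dominated by positive ones.* For $y\in B$, choose $w$ concentrated on the minimizers over $B$ of $K'((1-2\beta)\delta_y+2\beta w)$. A negative minimum would give a $(B,\beta,0)$-trap. So this function is nonnegative, which implies $K^-(\cdot,y)\le4\beta K^+w$.

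Take mixtures and weak limits. For every probability measure $\nu$ on $B$ we obtain another one, $\nu'$, with
$$K^-\nu\le4\beta K^+\nu'. \tag{19}$$

*Step 2: observations outside $B$.* For any $y$ and either sign, choose $w$ concentrated on the minimizers of $K'w+\rho(\pm K+A/4)(\cdot,y)$. There is no $(B,\delta,\rho)$-trap, so this function is nonnegative. Using both signs gives probability measures $w_\pm$ on $B$ with
$$A(\cdot,y)\le\frac5{3\rho}A(w_++w_-).$$
Hence, for every compactly supported measure $\sigma$ of mass $\|\sigma\|$, there is a probability measure $\nu$ on $B$ with
$$A\sigma\le\frac4\rho\,\|\sigma\|\,A\nu. \tag{20}$$

*Step 3: comparison with the design.* For a probability measure $\nu$ on $B$, iterate (19) and put
$$\bar\nu=\nu+12\beta\nu'+(12\beta)^2\nu''+\cdots .$$
Its mass is at most $2$, and $K^-\bar\nu\le\frac13K^+\bar\nu$. Thus $K\bar\nu\ge\frac12A\bar\nu$.

The measures $u$, $\nu_0=\rho\bar\nu/2$ and $\nu_1=0$ do not form a $(B,\delta,\rho)$-trap. Outside a set of $u$-measure at most $\delta$, we therefore have $0\le\frac54Au-\frac\rho8A\bar\nu$. There
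$$A\nu\le\frac{10}\rho\,Au. \tag{21}$$

Finally, let $\sigma_n$ be the restriction of $\mu/\mu(B)$ to $\{y:0<\operatorname{dist}(y,B)\le r_n\}$. Its mass tends to zero. Apply (19) to $u$ and (20) to $\sigma_n$, and use (21) in each case. Outside a set of $u$-measure at most $2\delta$,
$$\frac{K^-\mu}{\mu(B)}\le K^-u+A\sigma_n\le\Big(\frac{40\beta}\rho+\frac{40\|\sigma_n\|}{\rho^2}\Big)Au\le\delta\,\frac{A\mu}{\mu(B)}$$
for large $n$. This contradicts (18). □
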